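# Support Stabilization in Best Subset Selection: Polynomial Bounds for Cyclic Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic coordinate descent with exact coordinate minimization is a standard method for $L_0$-regularized least squares. Hazimeh and Mazumder proved that a variant of it changes the support finitely many times and converges to a coordinate-wise minimum. Their theorem bounds neither the number of changes nor the time of the last one. We bound both. If an arbitrary design is perturbed by a small amount of Gaussian noise, then with high probability the number of support changes is polynomial. This holds simultaneously for all responses, tuning parameters, initial solutions and cyclic orders, with or without spacer steps, and it allows $p\gg n$. The last change occurs within polynomially many cycles for most values of the $L_0$ parameter, provided that there is a ridge penalty, or $p\le n$, or the supports have size below $n/2$. Without the perturbation, the support can change exponentially often on a nearly orthogonal design.

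## 1 Introduction

Let $y\in\mathbb R^n$ be a response and let $X\in\mathbb R^{n\times p}$ be a design whose columns $X_1,\dots,X_p$ have unit Euclidean norm. Penalized best subset selection, with optional shrinkage, is the problem

$$\min_{\beta\in\mathbb R^p}\ F(\beta)=f(\beta)+\lambda_0\|\beta\|_0,\qquad f(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2,\tag{1}$$

where $\lambda_0>0$ and $\lambda_1,\lambda_2\ge0$. A coordinate-wise (CW) minimum is a point at which no change of a single coordinate lowers $F$. Hazimeh and Mazumder [11] compute such points by cyclic coordinate descent (CD) with occasional "spacer steps". This method underlies the package `L0Learn`.

**Current convergence theory:** The main theorem of [11], their Theorem 2, states that the support of the iterates is eventually constant and that the iterates converge to a CW minimum with that support. When $\lambda_2=0$, it assumes that every $\min\{n,p\}$ columns are independent and, if $p>n$, that $F(\beta^0)$ is small enough.

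The proof argues by contradiction about limit points and gives no bound. The linear rate in their Theorem 3 therefore starts at an unknown time. The obstacle is that an exact update can add or remove a variable while lowering $F$ by an arbitrarily small amount. Supports may also be revisited, so counting them does not help.

**Contributions:** We make this theorem quantitative. Measure the initial gap by

$$R=\frac{F(\beta^0)-\inf F}{\lambda_0}.$$

The initialization assumption of [11] for $p>n$ implies $R\le n$. The results are as follows.

1. Add independent $N(0,\sigma^2/n)$ noise to the entries of an arbitrary design, where $\sigma\le1$ and $n\ge15$, and normalize the columns. With probability at least $1-\delta$, every run of the algorithm converges to a CW minimum and changes its support at most
$$C\,\frac{(1+2\lambda_2)^2\,n^4p^{24}}{\sigma^{12}\delta^2}\,(R+1)\tag{2}$$
times, where $C$ is an absolute constant (Theorem 2). The response, tuning parameters, initial solution and cyclic order may all be chosen after seeing $X$. Spacer steps are optional.

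2. The number of cycles before the support stabilizes is also polynomial, and a linear rate holds from then on (Theorem 3 and Corollary 1). This requires $p\le n$, or supports of size below $n/2$, or $\lambda_2>0$, in which case $1/\lambda_2$ enters the bound. It holds for every $y$ and most $\lambda_0$, and also for any fixed $\lambda_0$ when $y$ contains Gaussian noise.

3. There are designs satisfying the assumptions of [11], with singular values in $[0.9,1.1]$ and $R\le2p$, on which the support changes in $2^{(p-1)/3}$ different cycles. The same example shows that a power of $1/\sigma$ is necessary in (2) (Theorem 4).

The proof rests on one observation. A support change with a small gain still moves a coefficient by about the threshold value. Every other active coordinate must then readjust, which lowers $F$, unless the effects of several support changes cancel. We show that a perturbed design does not permit enough cancellation.

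The exponents are large and have not been optimized. All statements assume exact arithmetic.

### 1.1 Related work

Iterative hard thresholding [12] and CD with a shortened step or a proximal term [13, 6] satisfy a sufficient decrease inequality. Each support change then costs a fixed amount, which bounds the number of changes. That bound diverges as the update approaches exact minimization, and the limits of these methods need not be CW minima. Gamarnik and Zadik [8] bound the length of a swap search for Gaussian designs, under a planted sparse model with enough samples. Our count of support changes needs no model for $y$. We know of no earlier polynomial bound for exact cyclic CD on Problem (1) in this generality.

Smoothed analysis is due to Spielman and Teng [14], and its formulation through density bounds follows [4]. See [5] for recent work on gradient methods. The closest techniques are those of Etscheid and Röglin [7] and of Angel, Bubeck, Peres and Wei [1] for local max-cut. From them we borrow the plan of finding a stretch of the run with enough constraints to pay for a union bound. The use of a net over an unknown field also appears in [1]. Charging a discrete change to the continuous readjustment that follows it is familiar from $k$-means [2].

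The max-cut results do not apply directly, because our iterates are continuous and the entries of $X^TX$ are dependent. Our rate estimate on a fixed support is of the usual kind [3]. The lower bound uses the known exponential transients of symmetric threshold networks [9, 10].

### 1.2 Notation and Preliminaries

We assume $p\ge2$, write $[p]=\{1,\dots,p\}$, and let $C$ denote absolute constants. The columns indexed by $S$ form the matrix $X_S$. Put

$$c=1+2\lambda_2,\qquad \tau=\sqrt{2\lambda_0/c},\qquad \nu_k=\min_{1\le|S|\le k}\lambda_{\min}(X_S^TX_S),$$

$$\tilde\beta_i=\Big\langle y-\sum_{j\ne i}X_j\beta_j,\,X_i\Big\rangle,\qquad u_i(\beta)=\operatorname{sign}(\tilde\beta_i)\,\frac{(|\tilde\beta_i|-\lambda_1)_+}{c}.$$

As a function of its $i$th coordinate $b$, the function $f$ equals $\psi(b)=cb^2/2-\tilde\beta_ib+\lambda_1|b|$ plus a constant. With $u=u_i(\beta)$, strong convexity gives

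$$\psi(b)\ge-\tfrac c2u^2+\tfrac c2(b-u)^2,\qquad\text{with equality at }b=u.\tag{3}$$

Since $\lambda_0=c\tau^2/2$, the value $u$ minimizes $F$ in coordinate $i$ when $|u|\ge\tau$, and the value $0$ does so when $|u|\le\tau$.

## 2 Nondegeneracy Conditions on the Design

We first define a quantity that measures how well support changes can cancel. We then bound it for random designs.

### 2.1 The Separation Constant

In the next definition, $z$ and $z'$ stand for the signed support changes in two consecutive cycles.

**Definition 1.** *(Pattern) A pattern of size $m$ consists of a list of distinct indices $j_1,\dots,j_m\in[p]$, vectors $z,z'\in\{0,\pm1\}^m$, and a nonempty set $I\subseteq[m]$ of rows, such that:*

- *$z_a\neq0$ for every $a\in I$;*
- *$z_b\ne0$ for some $b>\max I$;*
- *$m\le4(|I|+1)$.*

*For $a\in I$, put*
$$q_a=\Big\langle X_{j_a},\ \sum_{b>a}z_bX_{j_b}+\sum_{b<a}z'_bX_{j_b}\Big\rangle.\tag{4}$$
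*The separation constant $\gamma(X)$ is the minimum of $\max_{a\in I}|q_a|$ over all patterns.*

Patterns of size two show that $\gamma(X)\le1$. Permuting the columns does not change $\gamma(X)$.

### 2.2 Smooth Random Designs

Throughout the statements about random designs, $n\ge15$ and $0<\delta<1$.

**Definition 2.** *(Smooth Design) Let $\phi\ge1$. A random design is $\phi$-smooth if its columns are independent unit vectors and $Q^TX_j$ has a density bounded by $\phi^r$, for every $j$, every $1\le r\le n-3$, and every $Q\in\mathbb R^{n\times r}$ with orthonormal columns.*

The next lemma shows that Gaussian perturbation followed by normalization gives a smooth design. Its proof is in Section A.

**Lemma 1.** *Let $\|\bar X_j\|\le1$ and $0<\sigma\le1$. Let $Y_j=\bar X_j+\sigma Z_j/\sqrt n$, where the $Z_j\sim N(0,I_n)$ are independent. The design with columns $X_j=Y_j/\|Y_j\|$ is $\phi$-smooth with $\phi=C\sqrt n/\sigma^3$.*

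**Remark 1.** Lemma 1 also covers independent $N(0,\Sigma)$ rows, where $\Sigma$ has unit diagonal and $\Sigma\succeq\sigma^2I$, as in the simulations of [11]. Divide the matrix by $\sqrt n$ and write it as $\bar X+\sigma Z/\sqrt n$ with independent summands. With probability at least $1-\delta$, all $\|\bar X_j\|$ are at most $L=1+\sqrt{2\log(p/\delta)/n}$. Conditionally on such an $\bar X$, the lemma applies with $\sigma/L$. Centering the columns amounts to working in dimension $n-1$.

The main probabilistic estimate is the following.

**Lemma 2.** *If $X$ is $\phi$-smooth, then with probability at least $1-\delta$,*
$$\gamma(X)>\varepsilon:=\frac{\delta}{2^{12}\,n\phi^2(36p)^{10}}.$$

*Proof.* Put $\theta=2^{12}n\phi^2\varepsilon=\delta(36p)^{-10}$. Fix a pattern of size $m$ with $k$ rows, and relabel the columns so that $j_a=a$. Let $E$ be the event that $|q_a|\le\varepsilon$ for all $a\in I$. We claim that
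$$\mathbb P(E)\le\theta^{\max\{1,\,m/10\}}.\tag{5}$$
The right side is at most $\delta(36p)^{-m}$, and there are at most $(18p)^m$ patterns of size $m$. Summing over $m$ therefore proves the lemma.

**Case $k<2n$.** Choose $r=\min\{k,n-3\}$ rows, and let $A$ be the $n\times r$ matrix of the corresponding columns. Choose $b>\max I$ with $z_b\ne0$, and condition on all columns except $X_b$. The chosen $q_a$ form the vector $z_bA^TX_b$ plus a constant.

Let $d_l$ be the distance from the $l$th column of $A$ to the span of the preceding ones. By QR factorization, $A^TX_b$ has conditional density at most $\phi^r/(d_1\cdots d_r)$.

Now project the $l$th column onto a plane orthogonal to the preceding ones. Conditionally on those columns, this gives $\mathbb P(d_l\le x)\le\pi\phi^2x^2$. The conditional mean of $1/d_l$ is therefore at most
$$\int_0^\infty\min\{1,\pi\phi^2/v^2\}\,dv\le4\phi.$$
Hence $\mathbb P(E)\le(2\varepsilon\phi)^r(4\phi)^r\le\theta^r$.

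Finally, $r\ge2(k+1)/5\ge m/10$. This is clear if $r=k$. If $r=n-3$, it follows from $k+1\le2n$ and $n\ge15$. This proves (5).

**Case $k\ge2n$.** Let $V=\sum_bz_bX_b$, so that $\|V\|\le m$. Since $\|X_a\|=1$,
$$q_a=\Big\langle X_a,\ V+\sum_{b<a}(z'_b-z_b)X_b\Big\rangle-z_a.$$
Take an $\varepsilon$-net of the ball of radius $m$ with at most $(3m/\varepsilon)^n$ points. On $E$, some net point $v$ satisfies
$$|\langle X_a,w_a\rangle-z_a|\le2\varepsilon\quad\text{for all }a\in I,\qquad w_a=v+\sum_{b<a}(z'_b-z_b)X_b.\tag{6}$$

Fix $v$ and reveal the columns in order. The vector $w_a$ is known before $X_a$ is revealed. Since $|z_a|=1$, condition $a$ in (6) can hold only if $\|w_a\|\ge1/2$, and then its conditional probability is at most $8\phi\varepsilon$. Thus
$$\mathbb P(E)\le(3m/\varepsilon)^n(8\phi\varepsilon)^k.$$
Here $m\le5k$ and $(k/n)^n\le2^k$, so $(3m)^n\le(15n)^{k/2}2^k$. Also $\varepsilon^{k-n}\le\varepsilon^{k/2}$. We obtain $\mathbb P(E)\le(3840\,n\phi^2\varepsilon)^{k/2}\le\theta^{k/2}$, which implies (5). □

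For the time bounds we also need a standard estimate on sparse eigenvalues.

**Lemma 3.** *Let $X$ be $\phi$-smooth. Put $k=p$ if $p\le n$, and $k=\lceil n/2\rceil$ otherwise. With probability at least $1-\delta$, we have $\nu_k\ge\delta^2/(4\phi^2p^3)$.*

*Proof.* For $|S|=k$ and $i\in S$, let $d_{S,i}$ be the distance from $X_i$ to the span of $X_{S\setminus\{i\}}$. Since $\|X_Sv\|\ge|v_i|d_{S,i}$ for every $i$, we have $\nu_k\ge\min d_{S,i}^2/p$.

Put $x=\delta/(2\phi p)$. If $p\le n$, there are $p$ distances, and each is at most $x$ with probability at most $2\phi x$. If $p>n$, there are at most $p^k$ distances. Each span then has codimension at least $k$, and $k\le n-3$, so each distance is at most $x$ with probability at most $(2\phi x)^k$. A union bound completes both cases. □

## 3 Cyclic Coordinate Descent: Quantitative Convergence

We analyze the following scheme.

> **Algorithm 1: Cyclic CD with Optional Spacer Steps**
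>
> **Input:** an initial solution $\beta^0$.
>
> **For** cycles $t=1,2,\dots$ and, within each cycle, **for** $i=1,\dots,p$:
>
> 1. *Regular update.* Set $\beta_i\leftarrow u_i(\beta)$ if $|u_i(\beta)|\ge\tau$, and $\beta_i\leftarrow0$ otherwise.
> 2. *Spacer step (optional).* For each $j$ in the current support in turn, set $\beta_j\leftarrow u_j(\beta)$.

Any rule may decide when a spacer step is taken. The algorithm of [11] takes one when a counter attached to the current support reaches a prescribed value. Plain cyclic CD takes none. Our conditions are invariant under column permutations, so the cyclic order may be any fixed permutation, including one computed from the data.

A *move* is one assignment to one coordinate, so a cycle has at most $p+p^2\le2p^2$ moves. Let $\beta^t$ be the iterate after $t$ cycles, and put $D_t=F(\beta^{t-1})-F(\beta^t)$. Let $N$ be the number of moves that change the support. Let $T$ be the last cycle containing such a move, with $T=0$ if there is none.

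### 3.1 Convergence Analysis

Consider a move that replaces $b$ by $b^+$. A regular update is an *entry* if $b=0\ne b^+$ and an *exit* if $b\ne0=b^+$. The *jump* of the move is $z=\operatorname{sign}(b^+)$ for an entry, $z=-\operatorname{sign}(b)$ for an exit, and $z=0$ for every other move, including all spacer moves.

The first lemma says that a move with a small gain is close to $\tau z$. Its estimate for exits is Lemma 11 of [11].

**Lemma 4.** *Let $d$ be the decrease of $F$ in a move on coordinate $i$, and let $u=u_i(\beta)$. Then $d\ge0$ and:*

1. *$|b^+-b-\tau z|\le\tau\sqrt{d/\lambda_0}$.*
2. *If $b\ne0$, then $|u-b|\le\tau\sqrt{d/\lambda_0}$.*
3. *An exit has $d>0$. A spacer move with $b^+=0$ has $d\ge\lambda_0$.*

*Proof.* Recall that $\tau^2/\lambda_0=2/c$. The case $b=b^+=0$ is trivial.

If $b\neq0$ and $b^+=u$, then (3) gives $d\ge c(b-u)^2/2$, with an additional $\lambda_0$ if $u=0$. This covers all spacer moves and all regular updates that keep a coordinate nonzero.

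For an entry, $d=c(u^2-\tau^2)/2\ge c(|u|-\tau)^2/2$.

For an exit, $|u|<\tau$, and (3) gives
$$d\ge\tfrac c2\big(\tau^2-u^2+(b-u)^2\big)=\tfrac c2(\tau^2+b^2-2bu)\ge\tfrac c2(|b|-\tau)^2.$$
The first of these bounds is strictly larger than $c(b-u)^2/2$. □

Let $z_j^t$ be the jump of the regular update of $j$ in cycle $t$. Define
$$q_i^t=\Big\langle X_i,\ \sum_{j>i}z_j^tX_j+\sum_{j<i}z_j^{t+1}X_j\Big\rangle.$$
This is the net effect on coordinate $i$ of the jumps between two of its regular updates. The next lemma converts that effect into a decrease of the objective.

**Lemma 5.** *If the regular update of $i$ in cycle $t$ leaves $\beta_i\ne0$, then*
$$D_t+D_{t+1}\ge\frac{\lambda_0\min\{1,|q_i^t|\}^2}{2c^2p^2}.$$

*Proof.* Consider the moves after this update, up to and including the regular update of $i$ in cycle $t+1$. There are at most $2p^2$ of them. Let $\eta_1$ be the sum of $\sqrt{d/\lambda_0}$ over those on coordinate $i$, let $\eta_2$ be the sum over the others, and put $\eta=\eta_1+\eta_2$. By Cauchy–Schwarz,
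$$\eta^2\le2p^2(D_t+D_{t+1})/\lambda_0.$$
It thus suffices to show that $\eta<1$ implies $|q_i^t|\le c\eta$.

Let $a,a'$ be the values of $\tilde\beta_i$ at the two regular updates, and let $u,u'$ be the values of $u_i(\beta)$. Since $\eta<1$, no spacer move in between sets $\beta_i$ to zero. Parts 1 and 2 of Lemma 4 give
$$|u'-u|\le\tau\eta_1<\tau\le|u|.$$
Hence $u'$ is nonzero and has the sign of $u$. It follows that $|a'-a|=c|u'-u|\le c\tau\eta_1$.

On the other hand, $a-a'$ is the sum of $\langle X_i,X_j\rangle(b^+-b)$ over the moves on coordinates $j\ne i$. Part 1 of Lemma 4 gives $|a-a'-\tau q_i^t|\le\tau\eta_2$. Therefore $|q_i^t|\le c\eta_1+\eta_2\le c\eta$. □

Let $m_t=\|z^t\|_0$ and $m_0=0$. Call $t$ a *peak* if $m_t\ge\max\{1,m_{t-1},m_{t+1}\}$. At a peak, the neighboring cycles have few enough jumps for Definition 1 to apply.

**Lemma 6.** *All but at most three peaks $t$ satisfy $t\geq 2$ and*
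$$D_{t-1}+D_t+D_{t+1}\ge\frac{\lambda_0\gamma(X)^2}{2c^2p^2}.$$

*Proof.* Every move that removes a coordinate from the support strictly lowers $F$. The run therefore cannot return to $\beta=0$ after leaving it, and at most two support changes start or end at $\beta=0$. Discard their cycles and cycle 1.

Let $t$ be a remaining peak. We construct a pattern in which each $q_a$ equals some $q_i^{t-1}$ or $q_i^t$ covered by Lemma 5. Since some row has $|q_a|\ge\gamma(X)$, this proves the lemma.

Suppose first that $m_t\ge3$. Let $e$ be the larger of the number of entries and the number of exits in cycle $t$. Then $e\ge2$ and $m_t\le2e$.

- *There are $e$ entries.* List in increasing order the coordinates where $z^t$ or $z^{t+1}$ is nonzero. Let $z,z'$ be the restrictions of $z^t,z^{t+1}$ to this list. Take as rows all the entries except the last. The list has at most $2m_t\le4e$ elements, so this is a pattern. The row of coordinate $i$ has value $q_i^t$, and Lemma 5 applies because $i$ entered in cycle $t$.

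- *There are $e$ exits.* List in decreasing order the coordinates where $z^t$ or $z^{t-1}$ is nonzero. Let $z,z'$ be the restrictions of $z^t,z^{t-1}$. Take as rows all the exits except the last in the list. This is again a pattern, and the row of coordinate $i$ has value $q_i^{t-1}$. Spacer steps never activate a coordinate, so the regular update of $i$ in cycle $t-1$ left it nonzero.

Now suppose that $m_t\le2$, and choose $j$ with $z_j^t\neq0$. Since $t$ was not discarded, some coordinate $i\ne j$ is nonzero when $j$ jumps. The preceding regular update of $i$ lies in a cycle $t'\in\{t-1,t\}$ and left it nonzero.

The sum defining $q_i^{t'}$ contains $\pm X_j$, omits $X_i$, and has at most four nonzero terms. List $i$ first, with $z_1=1$, followed by the indices of these terms with their signs. With $z'=0$ and $I=\{1\}$, this is a pattern whose only row has value $q_i^{t'}$. □

The last lemma controls cycles in which the support does not change. Let $\Lambda_t$ be the sum of $|b^+-b|$ over the moves of cycle $t$.

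**Lemma 7.** *We have $\Lambda_t\le\tau m_t+2p\sqrt{D_t}$. If the support equals $S$ throughout cycle $t$, then the restriction of $f$ to $\mathbb R^S$ has a subgradient $g$ at $\beta^t$ with $\|g\|^2\le4p^3D_t$.*

*Proof.* The first claim follows from Lemma 4 and Cauchy–Schwarz.

For the second, the subdifferential of the restriction is the product over $i\in S$ of the sets $c\beta_i-\tilde\beta_i+\lambda_1\partial|\beta_i|$. The $i$th set contains zero just after the last move on $i$ in the cycle. Later moves shift it by at most $\Lambda_t\le2p\sqrt{D_t}$. □

We can now bound the number of support changes.

**Theorem 1.** *Suppose $\gamma(X)>0$. For every $y$, all tuning parameters, every $\beta^0$ and every spacer rule, the following hold for Algorithm 1:*

1. *The number of support changes satisfies*
$$N\le3p^2+\frac{7c^2p^4R}{\gamma(X)^2}.\tag{7}$$
2. *The iterates converge at a linear rate to a CW minimum whose support is the final support of the run.*

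*Proof.* **Part 1.** Since $\sum_tD_t\le\lambda_0R$, Lemma 6 allows at most $3+6c^2p^2R/\gamma(X)^2$ peaks.

Assign each peak to itself. From any other cycle with $m_t\ge1$, step to a neighbor with a larger count, and continue in that direction while the count strictly increases. This ends at a peak, to which we assign the cycle.

The cycles assigned to a peak from one side have distinct counts, all smaller than that of the peak. Each peak therefore receives at most $p+2(1+\dots+(p-1))=p^2$ jumps. In addition, at most $R$ spacer moves change the support, by Lemma 4. This gives (7).

**Part 2.** Let $S$ be the final support, which we may assume is nonempty. By Lemma 7, $\Lambda_t\to0$. After cycle $T$, each regular update of $i\in S$ leaves $|\beta_i|\ge\tau$, so the signs of the iterates are eventually constant. On the corresponding orthant of $\mathbb R^S$, the function $f$ agrees with a convex quadratic $\bar f$.

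Lemma 7 gives $\nabla\bar f(\beta^t)\to0$. The range of $\nabla\bar f$ is an affine subspace and hence closed, so $\bar f$ attains its minimum. If $\mu_+$ is the smallest positive eigenvalue of its Hessian, then for large $t$,
$$\bar f(\beta^t)-\min\bar f\le\frac{\|\nabla\bar f(\beta^t)\|^2}{2\mu_+}\le\frac{2p^3}{\mu_+}\big(\bar f(\beta^{t-1})-\bar f(\beta^t)\big).$$
The left side thus decays geometrically, and so do $D_t$ and $\Lambda_t$. The iterates converge linearly to some $B$.

Passing to the limit in the regular updates gives $B_i=u_i(B)$ and $|B_i|\ge\tau$ for $i\in S$. It also gives $B_i=0$ and $|u_i(B)|\le\tau$ for $i\notin S$. So $B$ is a CW minimum with support $S$. □

Combining Theorem 1 with Lemma 2 gives the main result. The Gaussian case (2) then follows from Lemma 1.

**Theorem 2.** *Let $X$ be $\phi$-smooth. With probability at least $1-\delta$, the following holds simultaneously for all responses, tuning parameters, initial solutions, cyclic orders and spacer rules. Algorithm 1 changes its support at most*
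$$N_0=C\,c^2n^2\phi^4p^{24}(R+1)/\delta^2$$
*times, and it converges linearly to a CW minimum with the final support.*

**Remark 2.** Letting $\delta\to0$ shows that $\gamma(X)>0$ for almost every design with $n\ge15$. For these designs, convergence needs neither spacer steps nor an assumption on $\beta^0$. The condition is sufficient but not necessary, since orthogonal designs have $\gamma(X)=0$.

The proof of (7) is unchanged if some regular updates of zero coordinates are skipped. The bound therefore also covers screening and active set strategies that keep the cyclic order.

**Remark 3.** If $\mu=\min\{1,2\lambda_2+\nu_p\}>0$, the dependence on $R$ can be made logarithmic. After any move on $i$, the $i$th set in the proof of Lemma 7 is within $c\tau$ of zero. So in every cycle, $f$ has a subgradient $g$ at $\beta^t$ with
$$\|g\|^2\le p(c\tau+\Lambda_t)^2\le8p^3(2c\lambda_0+D_t).$$
By strong convexity, the gaps $R_t=(F(\beta^t)-\inf F)/\lambda_0$ satisfy
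$$R_t\le p+\frac{\|g\|^2}{2\mu\lambda_0}\le\frac{9cp^3}{\mu}+\frac{4p^3}{\mu}(R_{t-1}-R_t).$$
Hence $R_t\le10cp^3/\mu$ after $C(p^3/\mu)\log(R+2)$ cycles. Each of these cycles has at most $3p$ support changes, and Theorem 1 applies to the rest of the run.

### 3.2 Rate of Convergence

To bound $T$, we must bound the waiting time between support changes. Fix an integer $s$ such that all iterates have at most $s$ nonzeros. The choice $s=p$ is always valid. Put
$$\mu=\min\{1,\,2\lambda_2+\nu_{s+1}\},$$
and assume $\mu>0$. For $|S|\le s$, let $B^S$ be the unique minimizer of $f$ among vectors that vanish outside $S$. Define the *margin*
$$\omega=\min_{|S|\le s,\ i\in[p]}\Big|\frac{|u_i(B^S)|}{\tau}-1\Big|.$$

The margin enters only through its logarithm, so the following crude estimates suffice. The proof is in Section A.

**Lemma 8.** *Fix $X,\lambda_1,\lambda_2,s$ with $\mu>0$, and let $0<\omega_0\le1/2$.*

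1. *For every $y$, the set of $\lambda_0$ with $\omega<\omega_0$ has measure at most $6p2^p\omega_0$ under $d\lambda_0/\lambda_0$.*
2. *For fixed $\lambda_0$ and $y\sim N(y_0,\sigma_y^2I)$, we have $\mathbb P(\omega<\omega_0)\le8p^23^pc\tau\omega_0/(\sigma_y\mu)$.*

The next theorem bounds the time at which the linear rate begins.

**Theorem 3.** *Suppose $\gamma(X)$, $\mu$ and $\omega$ are positive. Let $\kappa=3p^3/\mu$, and let $B$ be the limit of Algorithm 1. Then*
$$T\le N\Big(2+\kappa\log\Big(2+\frac{pR}{\mu\omega^2}\Big)\Big),$$
*and $F(\beta^t)-F(B)\le\lambda_0R\,(1-1/\kappa)^{t-T}$ for all $t\ge T$.*

*Proof.* Consider consecutive cycles in which the support remains $S$, and put $\Delta(\beta)=f(\beta)-f(B^S)$. Since $\|B^S\|_0\le|S|$, we have $\Delta(\beta)\le F(\beta)-F(B^S)\le\lambda_0R$. Strong convexity and Lemma 7 give $\Delta(\beta^t)\le2p^3D_t/\mu$, and hence
$$\Delta(\beta^t)\le(1-1/\kappa)\,\Delta(\beta^{t-1}).$$
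For the final support we have $B=B^S$, so this proves the second claim.

Let $L=\lceil\kappa\log(2+pR/(\mu\omega^2))\rceil$. After $L$ such cycles, $\Delta(\beta)<\lambda_0\mu\omega^2/p$. From then on, as long as the support remains $S$, every $i$ satisfies
$$|u_i(\beta)-u_i(B^S)|\le\frac{\|\beta-B^S\|_1}{c}\le\frac1c\sqrt{\frac{2p\Delta(\beta)}{\mu}}<\omega\tau.$$
Thus $|u_i(\beta)|$ and $|u_i(B^S)|$ lie strictly on the same side of $\tau$.

If one more cycle passes without a support change, then $|u_i(B^S)|>\tau$ exactly for $i\in S$. No later regular update or spacer move can then change the support. Every cycle containing a support change is therefore immediately preceded by at most $L$ cycles without one, and $T\le N(L+1)$. □

Theorems 2 and 3, together with Lemmas 3 and 8, give a polynomial bound on $T$.

**Corollary 1.** *Let $X$ be $\phi$-smooth, and fix one of the following settings:*

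- *$\lambda_2>0$, with $\mu_0=\min\{1,2\lambda_2\}$;*
- *$p\le n$, with $\mu_0=\delta^2/(4\phi^2p^3)$;*
- *runs whose supports all have size below $n/2$, with $\mu_0=\delta^2/(4\phi^2p^3)$.*

*With probability at least $1-2\delta$, the following holds for all $y,\lambda_1,\lambda_2$ and all $\lambda_0$ outside a set of measure at most $\delta$ under $d\lambda_0/\lambda_0$. Every run in that setting satisfies*
$$T\le\frac{CN_0\,p^3}{\mu_0}\Big(p+\log\frac{R+2}{\mu_0\delta}\Big).\tag{8}$$
*The excluded set depends on $X,y,\lambda_1,\lambda_2$, but not on the run.*

*Alternatively, fix all tuning parameters and let $y=X\beta^\dagger+\epsilon$, with $\epsilon\sim N(0,\sigma_y^2I)$ independent of $X$. Then (8) holds with probability at least $1-3\delta$, with $\delta$ inside the logarithm replaced by $\delta\min\{1,\sigma_y/(c\tau)\}$.*

**Remark 4.** If $\lambda_2=0$, $p>n$, and the supports have size close to $n$, Theorem 2 still bounds the number of changes. We do not obtain a polynomial bound on $T$ in that case, because Lemma 3 no longer controls $\mu$.

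## 4 Lower Bounds for Worst-Case Designs

We now show that good conditioning cannot replace the perturbation.

A *network* consists of a symmetric matrix $W$ with zero diagonal and even integer entries, and a vector $h$ of odd integers. Its *weight* is $\sum_i|h_i|+\sum_{i,j}|W_{ij}|$. Starting from $x=0$, its units are updated cyclically. Unit $i$ is set to $1$ if its *field* $h_i+\sum_jW_{ij}x_j$ is positive, and to $0$ otherwise. Fields are odd, so there are no ties.

Exponentially long runs of such networks are known [9]. We also need a bound on the weight, so Section A gives a version of the usual doubling construction.

**Lemma 9.** *For every integer $\ell\ge0$, there is a network with $3\ell+1$ units and weight at most $70^\ell$ whose state changes in at least $2^\ell$ different cycles and then becomes fixed.*

The next theorem embeds this network in a regression problem.

**Theorem 4.** *Let $\ell\ge5$, $n=p=3\ell+1$, $\lambda_0=1/2$, $\lambda_1=\lambda_2=0$ and $\beta^0=0$. There are a design $\bar X$ and a response $y$ such that, for every design $X$ with $\max_j\|X_j-\bar X_j\|\le4\cdot2^{-16\ell}$:*

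1. *The singular values of $X$ lie in $[0.9,1.1]$, and $R\le2p$.*
2. *Algorithm 1 changes the support in at least $2^\ell$ different cycles, for every spacer rule.*

*Proof.* Take $W,h$ from Lemma 9. Put $H=70^\ell$, $\alpha=1/(16H^2)$ and $\eta=4\cdot2^{-16\ell}$. For $\ell\ge5$ we have $\eta\le\alpha/(16p)$. Define
$$\bar X=(I-\alpha W)^{1/2},\qquad y=\bar X^{-1}(\mathbf 1+\alpha h).$$
The columns of $\bar X$ have unit norm. The bounds $\|\alpha W\|\le1/16$ and $\|X-\bar X\|\le\sqrt p\,\eta$ give the claim on singular values. Also $R\le\|y\|^2\le2p$.

Let $x$ be the indicator vector of the current support. We show by induction that $|\beta_j-x_j|\le2\alpha H$ for all $j$ at all times. If this holds before a move on $i$, then
$$\Big|\tilde\beta_i-1-\alpha\Big(h_i+\sum_jW_{ij}x_j\Big)\Big|\le2\alpha^2H^2+\eta\sqrt{2p}+4p\eta\le\frac\alpha2.$$
The field has absolute value between $1$ and $H$. Thus $|\tilde\beta_i-1|\le2\alpha H$, which preserves the induction hypothesis.

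Moreover, $\tilde\beta_i\geq\tau=1$ exactly when the field is positive. Regular updates therefore follow the network, and spacer steps leave $x$ unchanged. □

**Remark 5.** Perturb this $\bar X$ as in Lemma 1, with $\sigma=2^{-16\ell}$. With probability at least $1-pe^{-p/2}$, all $\|Z_j\|\le2\sqrt n$, and then $\|X_j-\bar X_j\|\le4\sigma$. Hence $N\ge\sigma^{-1/16}$, although $n$, $p$ and $R$ are all $O(\log(1/\sigma))$. The power of $1/\sigma$ in (2) therefore cannot be replaced by a subpolynomial function.

## A Appendix: Proofs and Technical Details

### A.1 Proof of Lemma 1

*Proof.* Fix a column and put $v=\sigma/\sqrt n$. After a rotation, $Q$ selects the first $r$ coordinates. Write $Y_j=(U,U')$ with $U\in\mathbb R^r$, and put $b=\|U'\|$. The variables $U$ and $b$ are independent.

Given $b>0$, we have $Q^TX_j=U/\rho$, where $\rho=(\|U\|^2+b^2)^{1/2}$. The map $U\mapsto U/\rho$ is injective and has Jacobian determinant $b^2/\rho^{r+2}$. With $d=\|U-\mathbb EU\|$, we have $\rho\le1+b+d\le(1+b)e^d$. The conditional density of $Q^TX_j$ is therefore at most
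$$(2\pi v^2)^{-r/2}\,\frac{(1+b)^{r+2}}{b^2}\,\sup_{d\geq 0}e^{(r+2)d-d^2/(2v^2)}\le v^{-r}e^{(r+2)/2}\,\frac{(1+b)^{r+2}}{b^2},$$
where we used $(r+2)v^2\le1$.

The function $(1+b)^{r+2}$ increases in $b$ and $b^{-2}$ decreases. So the mean of their product is at most the product of their means, which we bound separately.

First, $b\le1+v\|Z_j\|$ and $\mathbb E\|Z_j\|^{2n}=n(n+2)\cdots(3n-2)\le(3n)^n$. Minkowski's inequality gives $\mathbb E(1+b)^{r+2}\le(2+\sqrt3)^{r+2}$.

Second, $b^2/v^2$ is a noncentral chi-square variable with $n-r\ge3$ degrees of freedom, and it stochastically dominates the central one. Hence
$$\mathbb E\,b^{-2}\le\frac{n}{\sigma^2(n-r-2)}\le\frac{r+3}{\sigma^2}.$$

The density of $Q^TX_j$ is thus at most $(C\sqrt n/\sigma)^r\sigma^{-2}\le(C\sqrt n/\sigma^3)^r$. □

### A.2 Proof of Lemma 8

*Proof.* **Part 1.** There are at most $p2^p$ numbers $|u_i(B^S)|$, and none depends on $\lambda_0$. Each nonzero one excludes an interval of $\log\tau$ of length $\log\frac{1+\omega_0}{1-\omega_0}\le3\omega_0$. Since $\lambda_0=c\tau^2/2$, the corresponding interval of $\log\lambda_0$ is twice as long.

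**Part 2.** If $\omega<\omega_0$, then for some $S$ and $i$, the vector $B=B^S$ has $\tilde B_i$ within $c\tau\omega_0$ of $\pm(c\tau+\lambda_1)$. We may replace $S$ by the support of $B$. With $\xi=\operatorname{sign}(B_S)$,
$$B_S=H_S^{-1}(X_S^Ty-\lambda_1\xi),\qquad H_S=X_S^TX_S+2\lambda_2I.$$
For each of the at most $p3^p$ triples $(S,\xi,i)$, this formula defines $\tilde B_i$ as an affine function of $y$. We bound its derivative in the direction $X_i$.

Put $S'=S\setminus\{i\}$ and
$$x=1-X_i^TX_{S'}H_{S'}^{-1}X_{S'}^TX_i=\min_v\big\{\|X_i-X_{S'}v\|^2+2\lambda_2\|v\|^2\big\}\le1.$$
If $i\notin S$, the derivative is $x$. If $i\in S$, then $\tilde B_i=cB_i+\lambda_1\xi_i$ and $(H_S^{-1})_{ii}=1/(x+2\lambda_2)$. The derivative is then
$$c\big(1-2\lambda_2(H_S^{-1})_{ii}\big)=\frac{cx}{x+2\lambda_2}\ge x.$$

The variational formula shows that $x\ge\nu_{s+1}$. Considering the cases $\|v\|_1\le1/2$ and $\|v\|_1>1/2$ also gives $x\ge\min\{1,2\lambda_2\}/(4p)$. Together these imply $x\ge\mu/(5p)$.

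Each affine function is therefore Gaussian with standard deviation at least $\sigma_y\mu/(5p)$. It lies in one of the two intervals with probability at most $8pc\tau\omega_0/(\sigma_y\mu)$. A union bound over the triples completes the proof. □

### A.3 Proof of Lemma 9

*Proof.* For $\ell=0$, take one unit with $h_1=1$.

For the induction step, take a network of weight $w$ with final state $x^*$. It has at most $w$ units, because each $h_j$ is odd. For each old unit $j$, put $K_j=|h_j|+\sum_l|W_{jl}|+3$, so that $\sum_jK_j\le4w$. Let $M=6w+2$.

Append three units $a,b,e$, updated in this order after the old units. Set
$$W_{bj}=4x_j^*-2,\qquad W_{ej}=-K_j,\qquad W_{aj}=K_j-W_{bj},$$
$$W_{ae}=W_{be}=M,\qquad W_{ab}=0,$$
$$h_a=1-M,\qquad h_b=1-2\|x^*\|_0,\qquad h_e=-1.$$
The parity conditions hold, each $W_{aj}$ is positive, and $\sum_jW_{aj}\le6w$. Inspecting the fields gives three rules:

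- Unit $a$ copies $x_e$.
- Unit $b$ is set to $1$ exactly when $x_e=1$ or the old units are in state $x^*$. Indeed, its field is $1+Mx_e$ minus twice their Hamming distance from $x^*$.
- Unit $e$ is set to $0$ if $x_a=x_b=0$, and to $1$ if $x_b=1$.

The new units thus stay at zero while the old network completes its run. In the cycle in which it reaches $x^*$, units $b$ and $e$ turn on. In the next cycle, every old unit has a negative field and is set to zero, and then $a$ turns on.

From then on, all three new units stay on, and their contributions to each old field sum to zero. The old network repeats its run from $0$. The number of cycles with a change has therefore at least doubled.

The new weight is at most
$$w+(8w+2)+2(2w+4w+6w+2M)=57w+10\le70w.\qquad\square$$
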